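# The Worst-Case Data Rate of Robust Distributed MPC on Bounded-Degree Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents share constraints, a limited data rate reduces the size of the disturbances they can reject. We determine this loss in the worst case, for linear agents with convex local constraints, linear coupling inequalities and symmetric local disturbance sets. Let $\kappa$ be the ratio of the operating range of the coupled quantities to their tolerance. Let $\varrho$ be the fraction of the centralized disturbance margin that $T$ bits per link and time step can guarantee on all planar networks of a given degree bound $d\ge4$. If $T$ exceeds a fixed polynomial in $\kappa\ge2$ and the agents have size at most $\sqrt T$, then $\varrho/(1-\varrho)=\Theta(\log T/\kappa)$. The converse already holds on trees and covers every deterministic controller. In contrast, any design that superposes finite plans can be run on any graph with nearly its full margin. The rate this takes is polynomial in $\kappa$, the horizon and the agent size, and logarithmic in the number $M$ of agents. Finally, we construct networks of bounded-size agents whose required rate jumps from polylogarithmic to polynomial in $M$ as the disturbance grows.

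## I. Introduction

Model predictive control (MPC) is used chiefly because it keeps a system within its constraints. In a multi-agent system, constraints such as spacing or load limits are shared between neighbors, and distributed MPC (DMPC) enforces them through communication. Disturbances renew the need to communicate at every time step, while each link carries finitely many bits. This paper asks how much of the robustness of a centralized controller survives at a given data rate.

The starting point is the work of Yang, Wang, Manzie and Pu [1]. It combines the quantized optimization method of [2] with an on-line refinement of the quantizers, and derives a data rate that is sufficient for recursive feasibility and input-to-state stability. No necessary rate is derived. Moreover, the constraints in [1] are local, so they could be met without any communication. Necessary rates for invariance are known for a single channel [3], [4]. In [5], the total rates entering the subsystems of a network are characterized, and the problem with a limit on each link is described as open.

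Robust MPC uses either general feedback policies [6] or policies that add up separate responses to past disturbances [7], [8]. Distributed designs localize the closed-loop response [9], prescribe a communication graph [10], exchange forecast sets [11], or minimize the number of real-valued messages [12]. These works do not bound the margin that every controller must lose at a given bit rate.

In this work, we keep the decoupled linear dynamics and the per-link bit budget of [1], and add disturbances and coupled constraints. We study constraint satisfaction rather than cost. The contributions are as follows.

- We prove matching worst-case bounds on the disturbance margin at rate $T$ for planar networks of bounded degree, with $T$ at least polynomial in $\kappa$ and agents of size at most $\sqrt T$ (Theorem 1). For large $\kappa$, keeping any fixed fraction of the centralized margin takes $2^{\Theta(\kappa)}$ bits per link in the worst case.
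- We give a DMPC framework with one-bit quantizers that implements any superposition design with nearly its full margin (Proposition 1). This includes every linear controller with a finite closed-loop impulse response, however dense its gain. The rate is polynomial in the local parameters and logarithmic in $M$, and no global state estimate is used.
- For networks on which nominal MPC with horizon $N$ can return every admissible disturbance to the origin, we locate the worst-case boundary between these regimes at the disturbance scale $1/N$ (Theorem 2).

Several tools are borrowed. Alg. 1 adapts the exponential-potential method of [13], using delta modulation and barycentric spanners [14]. Proposition 2 uses the graph partitions of [15], [16], and averages local solutions as is done for linear programs in [17]. Lemma 2 combines a random code with the Johnson bound. The counting step of the converse is a list version of the index problem [18].

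## II. Preliminaries

Let $\log$ denote the base-2 logarithm and let $s_+=\max(s,0)$. For $y,y'\in\mathbb R^D$, let $\langle y,y'\rangle=y^\top y'/D$.

Consider $M$ agents on an undirected graph $\mathcal G$, with dynamics
$$x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t}+w_{i,t},\qquad x_{i,0}=0. \tag{1}$$
With $z_i=(x_i,u_i)$, the constraints for all agents $i$ and links $\{i,j\}$ are
$$z_i\in\mathcal Z_i,\qquad c_{\ell,i}^\top z_i+c_{\ell,j}^\top z_j\le1\quad(\ell\in\mathcal L_{ij}). \tag{2}$$
The disturbance set is $\mathcal W=\mathcal W_1\times\dots\times\mathcal W_M$.

**Assumption 1.** The sets $\mathcal Z_i$ and $\mathcal W_i$ are compact, convex and contain the origin, and $\mathcal W_i=-\mathcal W_i$.

**Assumption 2.** There are an integer $m$ and a number $\kappa\ge1$ such that $\dim z_i\le m$, $|\mathcal L_{ij}|\le2^m$, and $|c_{\ell,i}^\top z_i|\le\kappa$ for all $z_i\in\mathcal Z_i$.

Both assumptions hold throughout. We call $m$ the *agent size* and $\kappa$ the *coupling strength*. For example, position errors that range over $\pm5$ m and must agree between neighbors within $0.5$ m give $\kappa=10$.

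A *controller with data rate $T$* works as follows. In each time step, the agents exchange bits according to a schedule fixed in advance, with at most $T$ bits in each direction of each link. They then apply their inputs. Every bit and every input is an arbitrary deterministic function of the agent's own state history and of the bits it has received. All agents know the model.

A controller *tolerates* $\omega$ if (2) holds at all times whenever $w_t\in\omega\mathcal W$ for all $t$. The *margin* $\omega_T$ is the supremum of the values tolerated at rate $T$. The margin $\omega_c$ is defined in the same way for causal centralized controllers.

An *$(H,\Delta)$-partition* of $\mathcal G$ is a random partition of the agents with two properties. Any two agents in one part are at distance at most $\Delta$ in $\mathcal G$, and the ends of each link are separated with probability at most $1/H$.

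**Lemma 1 ([15], [16]).** There is an absolute constant $c_0$ such that every planar graph has an $(H,c_0H)$-partition for every integer $H\ge1$.

**Lemma 2.** Let $\mathcal P$ be a finite set with $|\mathcal P|\ge2$, let $\mu,\eta>0$, and let $D\ge4\mu^{-2}\ln|\mathcal P|$. There are vectors $v_p\in\{\pm1\}^D$, $p\in\mathcal P$, with $|\langle v_p,v_{p'}\rangle|\le\mu$ for $p\ne p'$. If $\|y\|_\infty\le\rho$ and $2\rho^2\mu\le\eta^2$, then
$$P(y):=\{p\in\mathcal P:|\langle v_p,y\rangle|>\eta\}$$
has at most $2\rho^2/\eta^2$ elements.

*Proof.* For independent uniform signs, a given pair fails with probability at most $2e^{-D\mu^2/2}$ by Hoeffding's inequality. There are fewer than $|\mathcal P|^2/2$ pairs, so the vectors exist. Let $J=|P(y)|$. With suitable signs, the Cauchy–Schwarz inequality gives
$$(J\eta)^2\le\Big\langle\sum_{p\in P(y)}\pm v_p,\;y\Big\rangle^2\le\rho^2(J+J^2\mu)\le\rho^2J+J^2\eta^2/2.\qquad\blacksquare$$

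## III. Distributed Optimization with One-Bit Quantization

Agent $i$ chooses a plan $\mathbf z_i=(z_i(0),\dots,z_i(N-1))$ from a compact convex set $\mathcal C_i\subseteq\mathcal Z_i^N$ that only it needs to know. Given public budgets $\gamma_{\ell,\tau}\in[0,1]$, the agents seek plans with
$$g_{\ell,\tau}(\mathbf z):=c_{\ell,i}^\top z_i(\tau)+c_{\ell,j}^\top z_j(\tau)-\gamma_{\ell,\tau}\le0\quad\text{for all }\ell,\tau. \tag{3}$$

For each link $\{i,j\}$ and each of its ends $i$, select from $\{c_{\ell,i}:\ell\in\mathcal L_{ij}\}$ a basis of their span that has maximal volume. By Cramer's rule, every $c_{\ell,i}$ is a combination of these at most $m$ *basis vectors*, with coefficients in $[-1,1]$.

For $\varepsilon\in(0,1)$, set
$$K=\Big\lceil\frac{480m\kappa^2}{\varepsilon^2}\ln(2^mNM^2)\Big\rceil,\qquad\beta=\frac{\varepsilon}{120m\kappa^2},\qquad\psi(s)=\cosh\big(\beta(s-K\varepsilon/2)_+\big). \tag{4}$$
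Let $\mathbf z^k$ be the $k$th iterate and let $G^k_{\ell,\tau}=\sum_{l\le k}g_{\ell,\tau}(\mathbf z^l)$. For each basis vector $c$ of agent $i$ and each $\tau$, both ends of the link keep a counter $\hat S$ that tracks $S^k=\sum_{l\le k}c^\top z_i^l(\tau)$. Expanding $G^k_{\ell,\tau}$ in these sums and replacing them by their counters gives an estimate $\hat G^k_{\ell,\tau}$ known to both ends.

> **Algorithm 1: Distributed Optimization with One-Bit Quantization**
>
> **Require:** $\varepsilon$, default plans $\mathbf z_i^0\in\mathcal C_i$, all counters equal to zero.
>
> **For** $k=1,\dots,K$, each agent $i$ in parallel:
> 1. Compute the prices $\pi_{\ell,\tau}=\psi'(\hat G^{k-1}_{\ell,\tau})$ on its links.
> 2. Let $\mathbf z_i^k$ minimize $\sum_{\ell,\tau}\pi_{\ell,\tau}c_{\ell,i}^\top z_i(\tau)$ over $\mathcal C_i$. If all its prices vanish, take $\mathbf z_i^k=\mathbf z_i^0$.
> 3. For each of its counters, send one bit indicating whether $S^k\ge\hat S$. Both ends add $\kappa$ to $\hat S$ if so, and subtract $\kappa$ otherwise.
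>
> **Return** $\bar{\mathbf z}_i=K^{-1}\sum_{k=1}^K\mathbf z_i^k$.

**Lemma 3.** Alg. 1 sends at most $mNK$ bits in each direction of each link.

(i) If (3) has a solution in $\prod_i\mathcal C_i$, then $\bar{\mathbf z}_i\in\mathcal C_i$ and $g_{\ell,\tau}(\bar{\mathbf z})\le\varepsilon$ for all $i,\ell,\tau$.

(ii) If $g_{\ell,\tau}(\mathbf z^0)\le\varepsilon/4$ for all $\ell,\tau$, then $\bar{\mathbf z}=\mathbf z^0$.

*Proof.* The bit count follows from Step 3. Each sum $S^k$ changes by at most $\kappa$ per iteration. By induction, $|S^k-\hat S|$ is at most $2\kappa$ before Step 3 and at most $\kappa$ after it. Hence $|\hat G^k-G^k|\le2m\kappa$. Also, $|g_{\ell,\tau}|\le3\kappa$.

(i) We have $0\le\psi'\le\beta\psi$, and $0\le\psi''\le\beta^2\psi$ almost everywhere. Since $3m\kappa\beta\le\ln2$, it follows that $\psi''\le2\beta^2\psi(G)$ within distance $3m\kappa$ of any point $G$. Every point between $G^{k-1}$ and $G^k$ is within $5m\kappa$ of $\hat G^{k-1}$. The mean value theorem therefore gives
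$$\psi(G^k_{\ell,\tau})\le(1+30m\kappa^2\beta^2)\,\psi(G^{k-1}_{\ell,\tau})+\pi_{\ell,\tau}\,g_{\ell,\tau}(\mathbf z^k). \tag{5}$$

Step 2 minimizes $\sum_{\ell,\tau}\pi_{\ell,\tau}g_{\ell,\tau}$ over $\prod_i\mathcal C_i$. The minimum is nonpositive because (3) is feasible. There are at most $2^mNM^2/2$ pairs $(\ell,\tau)$, and $\psi(0)=1$. Summing (5) and iterating, we obtain for every pair
$$\exp\big(\beta(G^K_{\ell,\tau}-K\varepsilon/2)\big)\le2\psi(G^K_{\ell,\tau})\le2^mNM^2e^{\beta K\varepsilon/4}.$$
By (4), $g_{\ell,\tau}(\bar{\mathbf z})=G^K_{\ell,\tau}/K\le\varepsilon$. Convexity gives $\bar{\mathbf z}_i\in\mathcal C_i$.

(ii) As long as only default plans have been used, $\hat G^k\le K\varepsilon/4+2m\kappa\le K\varepsilon/2$. All prices then vanish, and the default plans are used again. $\blacksquare$

## IV. Robust DMPC Frameworks with Limited Data Rates

### A. DMPC Framework for Superposition Designs

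A *superposition design* with horizon $N$ and margin $\omega>0$ is a map $\Phi$ with the following properties.

- It assigns to each $w\in\omega\mathcal W$ a disturbance-free trajectory $(\Phi_0(w),\dots,\Phi_{N-1}(w))$ of the whole network, from $x(0)=w$ to $x(N)=0$, with $\Phi(0)=0$.
- The sum $\sum_\tau\Phi_\tau(w^\tau)$ satisfies (2) for all $w^0,\dots,w^{N-1}\in\omega\mathcal W$.

The map may be nonlinear, as in [8], and each input may depend on the disturbances of all agents.

Let $\mathcal Z_i^\tau$ be the closed convex hull of the $i$th components of the points $\Phi_\tau(w)$. Let $\bar\gamma_{\ell,\tau}$ be the supremum, over these points, of the left side of inequality $\ell$. The definition implies
$$0\in\mathcal Z_i^\tau,\qquad\sum_\tau\mathcal Z_i^\tau\subseteq\mathcal Z_i,\qquad\bar\gamma_{\ell,\tau}\ge0,\qquad\sum_\tau\bar\gamma_{\ell,\tau}\le1. \tag{6}$$

Fix $\delta\in(0,1)$ and write $\mathcal W'=(1-\delta)\omega\mathcal W$. Let $\mathcal C_i(w_i)$ be the set of disturbance-free trajectories of agent $i$ from $x_i(0)=w_i$ to $x_i(N)=0$ with $z_i(\tau)\in(1-\delta)\mathcal Z_i^\tau$ for all $\tau$.

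> **Algorithm 2: Robust DMPC Framework**
>
> **Off-line stage:**
> 1. Compute the sets $\mathcal Z_i^\tau$. Set $\gamma_{\ell,\tau}=(1-\delta)\bar\gamma_{\ell,\tau}$ and $\varepsilon=\delta/N$. Set $u_{i,0}=0$ and $\bar{\mathbf z}^{(t)}=0$ for $t\le0$.
>
> **On-line stage,** for each agent $i$ at time $t\ge1$:
>
> 2. Recover $w_i=w_{i,t-1}$ from (1). Find the least $\theta_i\ge0$ with $w_i\in\theta_i\mathcal W_i'$.
> 3. Choose a default plan in $\theta_i\,\mathcal C_i(w_i/\theta_i)$, or the zero plan if $\theta_i=0$.
> 4. Run Alg. 1 with $\mathcal C_i=\mathcal C_i(w_i)$ and store the result $\bar{\mathbf z}_i^{(t)}$.
> 5. Apply the input component of $\sum_{\tau=0}^{N-1}\bar z_i^{(t-\tau)}(\tau)$.

**Proposition 1.** On any graph, Alg. 2 tolerates $(1-\delta)\omega$ with data rate
$$T=O\big(m^2N^3\kappa^2\delta^{-2}(m+\log(NM))\big). \tag{7}$$
If in addition the last $N$ disturbances lie in $\theta\mathcal W'$, then $z_{i,t}\in(8\kappa N\theta/\delta)\,\mathcal Z_i$. Thus the closed loop has a linear input-to-state gain independent of $M$, and it is at rest after $N$ steps without disturbance.

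*Proof.* For $w\in\mathcal W'$, the plan $(1-\delta)\Phi(w/(1-\delta))$ lies in $\prod_i\mathcal C_i(w_i)$ and solves (3). In particular, $\mathcal C_i(w_i)$ is nonempty for every $w_i\in\mathcal W'_i$, so the default plans exist. They lie in $\mathcal C_i(w_i)$ by (6).

By linearity and the terminal condition, $z_{i,t}$ equals the sum in Step 5. By (6), it lies in $\mathcal Z_i$. By Lemma 3(i), the left side of each coupling inequality is at most $\sum_\tau(\gamma_{\ell,\tau}+\varepsilon)\le1$. The rate $mNK$ gives (7).

If $\theta>\varepsilon/(8\kappa)$, the gain bound follows from $z_{i,t}\in\mathcal Z_i$. Otherwise, the last $N$ default plans satisfy $g_{\ell,\tau}\le2\kappa\theta\le\varepsilon/4$. Lemma 3(ii) and (6) then give $z_{i,t}\in\theta\mathcal Z_i$. $\blacksquare$

### B. Framework for General Centralized Controllers

A general robust controller, such as min-max MPC [6], need not be a superposition design. It can still be emulated if each agent simulates it on the disturbances of nearby agents.

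**Proposition 2.** Suppose that $\mathcal G$ has an $(H,\Delta)$-partition and that every ball of radius $\Delta$ contains at most $V$ agents. If $T\ge mV\lceil\log(2H+1)\rceil$, then
$$\omega_T\ge\frac{H}{H+4\kappa}\,\omega_c .$$

The proofs of Propositions 2–5 and Theorems 1–2 are given in the Appendix.

## V. Data-Rate Analysis

In this section, we show that the exponential cost of Proposition 2 on trees cannot be avoided by any controller.

### A. A System with Loads and Reserves

Fix $N\ge2$ and $0<\eta\le1/(2N)$, and set
$$R=2N/\eta^2,\qquad L=2R^2/\eta^2.$$
Let $n_1$ be the power of two in $[16L,32L)$, and let $n=2^h\ge2n_1$.

Consider a hierarchy with one *node* at level $N$. Each node at level $j\ge2$ has $n$ children at level $j-1$. Each node at level 1 owns $n_1$ *addresses*. Let $\mathcal P$ be the set of all addresses, and let $a_j=a_j(p)$ be the level-$j$ node above $p$. Take the vectors $v_p$ of Lemma 2 with $\mu=1/L$ and $D=\lceil4L^2\ln|\mathcal P|\rceil$. Then
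$$\|y\|_\infty\le1\Rightarrow|P(y)|\le R/N,\qquad\|y\|_\infty\le R\Rightarrow|P(y)|\le L,\qquad R\mu\le\eta. \tag{8}$$

A node $a$ at level $j$ is associated with the following signals in $\mathbb R^D$.

- The *load* $q_a(t)$ is a state equal to a disturbance from time $t-1$, whose disturbance set is $[-1,1]^D$. A shift register provides $\tilde q_a(t)=q_a(t-N+j)$.
- If $j<N$, the *reserve* $r_a(t)$ is an input. A shift register provides $\tilde r_a(t)=r_a(t-N+j)$.
- If $j\ge2$, the *relief* $s_a(t)$ is an input. At level 1, $s_a=0$.

The loads are revealed level by level but take effect together. Each address will be able to carry about one unit of load. An excess can be relieved only where a reserve was placed in time.

**Proposition 3.** If all loads lie in $[-1,1]^D$, there is a causal centralized choice of inputs with $\|r_a\|_\infty,\|s_a\|_\infty\le R$ such that, at all times and for all $p$,
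$$\Big|\sum_{j'=j}^N\langle v_p,\tilde q_{a_{j'}}-s_{a_{j'}}\rangle\Big|\le1+2N\eta,\qquad1\le j\le N, \tag{9}$$
$$\langle v_p,s_{a_{j+1}}-\tilde r_{a_j}\rangle\le2\eta,\qquad1\le j<N. \tag{10}$$

Each relief in this policy involves few addresses and fits into a short vector. The $n$ reserves behind it cannot be described so briefly.

**Proposition 4.** Consider a network that contains these signals, with all other disturbances held at fixed admissible values, and a controller that tolerates $\omega$. Suppose that:

(i) the constraints force $\|r_a\|_\infty\le R$ and, at time $N$,
$$\sum_{j=1}^N\langle v_p,\tilde q_{a_j}\rangle-\sum_{j=1}^{N-1}\langle v_p,\tilde r_{a_j}\rangle\le1+6N\eta\quad\text{for all }p; \tag{11}$$

(ii) for each node $a$ of level at least 2, the reserves of its children belong to a set of agents that holds no load and receives at most $n/2$ bits per step from outside.

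Then $\omega\le1/N+7\eta$.

### B. Interconnection on a Tree

Each node becomes an agent that holds its own load and relief. A node $a$ of level at least 2 is joined to its children through a complete binary tree of depth $h$. It is also joined by one link to the root of a second complete binary tree of depth $h$, called its *reserve tree*. The $n$ leaves of that tree hold the reserves of the children of $a$. All other agents are *relays*.

The top node serves all addresses. More precisely, a level-1 node *serves* its own addresses, the leaf holding $r_b$ serves the addresses below $b$, and every other agent serves the addresses served by its descendants.

Each agent $i$ has an input $y_i\in\mathbb R^D$, except that $y_i=0$ at the top. Each downward link $i\to i'$ has an output $o_{ii'}$, which is a linear function of $z_i$:

- $o_{ii'}=y_i$ at a relay;
- $o_{ii'}=y_a+\tilde q_a-s_a$ from a node $a$ towards its children;
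- $o_{ii'}=s_a$ from a node $a$ towards its reserve tree.

With $\xi=\eta/(3h)$, the coupling inequalities are
$$\langle v_p,o_{ii'}-y_{i'}\rangle/\xi\le1\quad\text{for all }p\text{ served by }i'. \tag{12}$$
The local constraints are of three kinds.

- *Boxes:* all registers, reserves and reliefs lie in $[-R,R]^D$, and $\|y_i\|_\infty\le2NR$.
- *Ranges:* $|\langle v_p,o_{ii'}\rangle|\le2$ and $|\langle v_p,y_{i'}\rangle|\le2$ for all $p$ served by $i'$.
- *Capacities:* $\langle v_p,y_i+\tilde q_a\rangle\le1+2N\eta$ at a level-1 node $i=a$, and $\langle v_p,y_i-\tilde r_b\rangle\le2\eta$ at the leaf $i$ holding $r_b$, for all $p$ served by $i$.

**Proposition 5.** This network is a tree of degree at most 4. It satisfies Assumptions 1–2 with $\kappa=6h/\eta$ and $m=(N+2)D$, and a centralized controller tolerates $\omega=1$. Its constraints imply (11), even if the right side of (12) is replaced by 2.

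### C. The Worst-Case Margin at a Given Data Rate

Fix $d\ge4$. Let $\varrho(T,\kappa)$ be the infimum of $\omega_T/\omega_c$ over all planar networks of degree at most $d$ that have coupling strength at most $\kappa$, agent size at most $\sqrt T$, and $0<\omega_c<\infty$. The number of agents is unrestricted.

**Theorem 1.** There are constants $c,C,T_0>0$, depending only on $d$, such that for all $\kappa\ge2$ and all integers $T\ge T_0\kappa^{40}$,
$$\frac{c\log T}{c\log T+\kappa}\;\le\;\varrho(T,\kappa)\;\le\;\frac{C\log T}{C\log T+\kappa}.$$
The upper bound is witnessed by a tree of degree at most 4 with agent size $O(\kappa^{18}\log T)$.

**Remark 1.** Equivalently, $\varrho/(1-\varrho)=\Theta(\log T/\kappa)$. For a fixed fraction in $(0,1)$ and large $\kappa$, the worst-case rate is $2^{\Theta(\kappa)}$. For fixed $\kappa$ and small $\delta$, the worst-case rate for the fraction $1-\delta$ is $2^{\Theta(\kappa/\delta)}$. The converse allows unlimited memory and computation, so warm starts and quantizer refinement cannot circumvent it.

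**Remark 2.** The exponential cost requires rapidly growing neighborhoods. On a grid of fixed dimension $\nu$, randomly shifted cubes form an $(H,\nu H)$-partition with $V=O(H^\nu)$. Proposition 2 then gives the fraction $1-\delta$ at a rate polynomial in $m$ and $\kappa/\delta$.

**Remark 3.** Theorem 1 concerns the worst case. Its hard networks use one-sided constraints and delay lines that are stable but not all controllable, and their agent size grows with $\log T$. The controller of Proposition 2 is not claimed to be computationally efficient.

## VI. Networks with Agents of Bounded Size

Without planarity, an exponential gap between the two regimes already occurs for agents of bounded size. Call a network *$N$-recoverable* if, without disturbances, every initial state in $\mathcal W$ can be steered to the origin in $N$ steps subject to (2). This is feasibility on $\mathcal W$ of nominal MPC with horizon $N$ and a zero terminal state.

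**Theorem 2.** Fix $N\ge2$.

(i) On every $N$-recoverable network and for every $\delta\in(0,1)$, Alg. 2 tolerates $(1-\delta)/N$ at the rate (7).

(ii) For every $\omega\in(1/N,1)$, there are $N$-recoverable networks with arbitrarily large $M$, degree at most 4, $m=N+2$, $\kappa=O(\log M)$ and $\omega_c\ge1$, on which tolerating $\omega$ requires
$$T=\Omega\big(M^{1/(N-1)}/\log^2M\big).$$
The implied constants in (ii) depend on $N$ and $\omega$.

**Remark 4.** On the networks in (ii), every fixed scale below $1/N$ needs only $O(\log^3M)$ bits per link. For $N=2$, the scale $\omega$ needs nearly $M$ bits. Up to logarithmic factors, this is the cost of giving every agent a quantized estimate of the global state. Such an estimate is an input to the scheme of [1].

## VII. Conclusions

We determined the worst-case tradeoff between data rate and disturbance margin on planar networks of bounded degree, in the parameter range of Theorem 1. Superposition designs can be implemented on any graph at a rate polynomial in the local parameters and logarithmic in the network size. Robustness beyond superposition can cost exponentially more. It remains open whether the converse holds for symmetric constraints, or for planar networks with agents of fixed size. It is also open whether the exponent $1/(N-1)$ in Theorem 2 is optimal for $N\ge3$.

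## Appendix

### A. Proof of Proposition 2

Take any positive value tolerated by a centralized controller, and rescale $\mathcal W$ so that this value is 1. Let $\Psi$ be the resulting causal map from disturbance sequences in $\mathcal W$ to trajectories. Let $\rho=H/(H+4\kappa)$, and let the actual disturbance be $\rho w_t$ with $w_t\in\mathcal W$.

The set $\mathcal W_i$ is the unit ball of a norm on its span. By the volume argument, it contains a $1/H$-net in that norm with at most $(2H+1)^m$ points. Agent $i$ writes $w_{i,t-1}=\hat w_{i,t-1}+e_{i,t-1}/H$, with $\hat w_{i,t-1}$ in the net and $e_{i,t-1}\in\mathcal W_i$. During step $t$, it sends $\hat w_{i,t-1}$ along a breadth-first tree to distance $\Delta$. Each directed link carries at most $V$ such messages, which fit into $T$ bits.

Let $\Pi(i)$ be the part of the random partition that contains $i$. For a set $S$ of agents, let a superscript $S$ mean that the components outside $S$ are set to zero. This operation preserves $\mathcal W$. Agent $i$ can compute, causally,
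$$z_i=\rho\Big(\mathbb E\,\Psi_i\big(\hat w^{\Pi(i)}\big)+\tfrac1H\Psi_i\big(e^{\{i\}}\big)\Big),$$
where the expectation is a finite average over partitions. By linearity, $z_i$ is a trajectory of (1) under the disturbance $\rho w_i$. The agent realizes it by applying its input component.

At each time, $z_i\in\rho(1+1/H)\mathcal Z_i\subseteq\mathcal Z_i$. Consider a coupling inequality on $\{i,j\}$. If $\Pi(i)=\Pi(j)$, the two terms under the expectation come from one admissible trajectory and contribute at most 1. Otherwise they contribute at most $2\kappa$. The residual terms contribute at most $2\kappa/H$. The total is at most $\rho(1+2\kappa/H+2\kappa/H)=1$. $\blacksquare$

### B. Proof of Proposition 3

Set $r_a(t)=\sum_{p\in P(q_a(t))}v_p$. Loads and reserves have the same delay, so $\tilde r_a=\sum_{p\in P(\tilde q_a)}v_p$. By (8), this sum has at most $R$ terms.

Fix a time. For an address $p$, let $\alpha_j=\langle v_p,\tilde q_{a_j}\rangle\in[-1,1]$, and call level $j$ *marked* if $|\alpha_j|>\eta$. For every pair of consecutive marked levels $j<j'$, add the term $\alpha_{j'}v_p$ to the relief of $a_{j+1}(p)$. Doing this for all addresses defines the reliefs.

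A relief $s_a$ receives at most one term from each address. Every contributing address lies in $P(\tilde q_{a'})$, where $a'$ is $a$ or an ancestor of $a$. By (8), $s_a$ has at most $R$ terms. Hence $\|s_a\|_\infty,\|r_a\|_\infty\le R$. Moreover, $\langle v_p,s_a\rangle$ and $\langle v_p,\tilde r_a\rangle$ differ from the coefficient of $v_p$ in the respective sum by at most $R\mu\le\eta$.

The coefficient of $v_p$ in $s_{a_{j+1}}$ is at most 1. It is nonzero only if level $j$ is marked, and then the coefficient of $v_p$ in $\tilde r_{a_j}$ is 1. This proves (10).

For (9), consider the levels from $j$ to $N$. Each relief term for $p$ at these levels cancels a distinct marked load at these levels. Every marked load at these levels, except possibly the lowest, is cancelled in this way. What remains is at most one marked load, at most $N$ unmarked loads, and at most $N$ errors of size $\eta$. Their sum has magnitude at most $1+2N\eta$. $\blacksquare$

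### C. Proof of Proposition 4

Call $p$ *live at level $j$* if
$$q_{a_{j'}}(j')=\omega v_p\quad\text{and}\quad\langle v_p,r_{a_{j'}}(j')\rangle\le\eta\qquad\text{for all }j'<j.$$
We show by induction that $w_0,\dots,w_{j-2}$ can be chosen so that every level-$j$ node has at least $n_1$ addresses below it that are live at level $j$. For $j=1$, all addresses are live.

Suppose the claim holds for some $j<N$. Let each level-$j$ node $b$ draw an address $p_b$ independently and uniformly from $n_1$ of its live addresses. Choose $w_{j-1}$ so that $q_b(j)=\omega v_{p_b}$ for these nodes and all other new loads are zero.

Fix a node $a$ of level $j+1$, and consider the set of agents in (ii). Their states at time $j$ and all their earlier information do not depend on the draws. Their inputs at time $j$ are therefore determined by the at most $n/2$ bits received from outside during that step. Thus the tuple of reserves $r_b(j)$, over the children $b$ of $a$, takes at most $2^{n/2}$ values.

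Fix one such value $(r_b)_b$. By (i) and (8), the events $p_b\in P(r_b)$ have probability at most $L/n_1\le1/16$. They are independent, so at least $n/2$ of them occur with probability at most $2^n16^{-n/2}=2^{-n}$. A union bound over the values gives
$$\Pr\big[\,p_b\in P(r_b(j))\text{ for at least }n/2\text{ children }b\text{ of }a\,\big]\le2^{-n/2}.$$

There are fewer than $n^N$ nodes $a$. Since $n\ge32L\ge256N^2$, we have $n^N\le2^{n/2}$. Some outcome of the draws therefore avoids all these events. For that outcome, every $a$ has more than $n/2\ge n_1$ children $b$ with $p_b\notin P(r_b(j))$. These addresses are distinct and live at level $j+1$, which completes the induction.

Finally, take an address $p$ that is live at level $N$, and set the top load at time $N$ to $\omega v_p$. At that time, $\tilde q_{a_j}=q_{a_j}(j)$ and $\tilde r_{a_j}=r_{a_j}(j)$. Inequality (11) yields $N\omega-(N-1)\eta\le1+6N\eta$. $\blacksquare$

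### D. Proof of Proposition 5

A node has at most one upward and three downward links, and every other agent has at most three links. An agent has at most $N$ registers and two inputs, each of dimension $D$. A link has at most $|\mathcal P|\le2^D$ inequalities. The local sets are compact polytopes that contain the origin. The range constraints give $\kappa=2/\xi=6h/\eta$.

The centralized controller uses Proposition 3 and sets $y_{i'}=o_{ii'}$ on every link, so (12) holds. Each output is then a relief or one of the partial sums in (9). Its $\infty$-norm is at most $N(1+R)\le2NR$. The range constraints follow from (9), from $2N\eta\le1$, and from the bound $|\langle v_p,s_a\rangle|\le1+\eta$ of Appendix B. The capacity constraints follow from (9) with $j=1$ and from (10).

Conversely, suppose that the constraints hold with right side 2 in (12). Add (12) along the path from the top to $a_1(p)$, and along the path in each reserve tree that serves $p$. With the capacity constraints, this gives
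$$\sum_{j=1}^N\langle v_p,\tilde q_{a_j}-s_{a_j}\rangle\le1+2N\eta+2(N-1)h\xi,$$
$$\langle v_p,s_{a_{j+1}}-\tilde r_{a_j}\rangle\le2\eta+2(h+1)\xi,\qquad1\le j<N.$$
When these inequalities are summed, the reliefs cancel. The right side of the sum is at most $1+4N\eta+6Nh\xi=1+6N\eta$. $\blacksquare$

### E. Proof of Theorem 1

*Lower bound.* Apply Lemma 1 and Proposition 2 with $V\le d^{c_0H+1}$ and $m\le\sqrt T$. For a small enough $c_1=c_1(d)>0$ and all large $T$, the integer $H=\lfloor c_1\log T\rfloor$ satisfies $V\lceil\log(2H+1)\rceil\le\sqrt T$. Hence $\varrho\ge H/(H+4\kappa)$.

*Upper bound.* Use the tree of Section V with $\eta=1/(30N)$ and $h=\lceil47\log T\rceil$. For $2\le N\le T$,
$$2n_1<64L=512\cdot30^6N^8\le T^{47}\le n,$$
so the construction is defined. Its coupling strength is $180Nh$. Each reserve tree is attached by one link, and $T\le n/2$. Propositions 4 and 5 therefore give
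$$\omega_T\le\frac{37}{30N}\le\frac5{4N}\le\frac58. \tag{13}$$

*Case 1: $\kappa\ge360h$.* Take $N=\lfloor\kappa/(180h)\rfloor$. Then $2\le N\le T$, the coupling strength is at most $\kappa$, and $N\ge\kappa/(360h)$. By (13),
$$\frac{\omega_T}{1-\omega_T}\le\frac{10}{3N}\le\frac{1200h}{\kappa}.$$

*Case 2: $\kappa<360h$.* Take $N=2$ and $\lambda=\kappa/(1080h)<1/3$. Give each agent an extra scalar state $\zeta_i$, equal to a new disturbance from the previous step with disturbance set $[-1,1]$. Impose $|\zeta_i|\le1$, and replace (12) by
$$\lambda\,\langle v_p,o_{ii'}-y_{i'}\rangle/\xi+(1-\lambda)\zeta_i\le1.$$
The coupling strength is now at most $\kappa/3+1\le\kappa$, and the same centralized controller tolerates 1.

Suppose that a controller with rate $T$ tolerates $1-\lambda$. Hold the new disturbances at $1-\lambda$. At all times $t\ge1$, the left side of (12) is then at most $(1-(1-\lambda)^2)/\lambda\le2$. Propositions 4 and 5 give $1-\lambda\le5/8$, which contradicts $\lambda<1/3$. Hence $\omega_T\le1-\lambda$, and
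$$\frac{\omega_T}{1-\omega_T}\le\frac{1080h}{\kappa}.$$

In both cases $\omega_c\ge1$, and $\omega_c<\infty$ because the loads are constrained to a box. Since $h\le48\log T$, the ratio $\omega_T/\omega_c$ satisfies the stated upper bound. Finally, $L=O(N^8)$, $\ln|\mathcal P|\le Nh$ and $N\le\kappa$. The agent size is therefore $O(N^{18}h)=O(\kappa^{18}\log T)$. This is at most $\sqrt T$ when $T\ge T_0\kappa^{40}$ and $T_0$ is large. $\blacksquare$

### F. Proof of Theorem 2

(i) For $w\in\mathcal W/N$, let $\Phi(w)$ be $1/N$ times an admissible trajectory from $Nw$ to the origin, with $\Phi(0)=0$. Every sum $\sum_\tau\Phi_\tau(w^\tau)$ is an average of $N$ points that satisfy (2). Thus $\Phi$ is a superposition design with margin $1/N$, and Proposition 1 applies.

(ii) Fix $\eta\le1/(2N)$ with $1/N+7\eta<\omega$, and let $h$ grow. Then $R$, $L$ and $n_1$ are constants, and $D=\Theta(h)$. Let $\xi'=\eta/(Nh+1+D)$. Modify the tree of Section V in four steps.

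1. Below each level-1 node and each reserve leaf, attach a complete binary tree of relays, with one leaf for each address served. Feed it with the output $y_i+\tilde q_a$ or $y_i-\tilde r_b$, respectively. Move the capacity constraint for $p$ to the leaf for $p$, where it bounds $\langle v_p,y\rangle$.
2. Drop the range constraints, and replace (12) on every link by $\|o_{ii'}-y_{i'}\|_\infty\le\xi'$.
3. Split every agent and every link into $D$ copies, one for each coordinate.
4. Join the $D$ copies of each leaf in a path. Give copy $l$ an extra input $f_l\in[-2NR,2NR]$. With $f_0=0$, impose $f_{l-1}+v_{p,l}\,y_l/D-f_l\le\xi'$, where $v_{p,l}$ and $y_l$ are the $l$th coordinates. Impose the capacity bound on $f_D$ instead of $\langle v_p,y\rangle$.

The resulting network has degree at most 4. Each agent has dimension at most $N+2$, and each link has at most two inequalities. After division by $\xi'$, the box constraints give $\kappa\le4NR/\xi'=O(h)$. Since $|\mathcal P|=n_1n^{N-1}$, we have $M=\Theta(D|\mathcal P|)=\Theta(hn^{N-1})$, and so $h=\Theta(\log M)$.

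The policy of Proposition 3, with exact outputs and exact partial sums $f_l$, shows that $\omega_c\ge1$. For an initial state in $\mathcal W$ and no disturbance, set all reserves and reliefs to zero and again use exact outputs and partial sums. At time $t<N$, only level $N-t$ has nonzero delayed loads, so every address carries a load of at most 1. All registers are empty at time $N$. The network is therefore $N$-recoverable.

To derive (11), add the constraints along the $N$ paths that serve $p$, as in Appendix D. Each path contributes at most $Nh+1+D$ terms $\xi'$. The right side is thus at most $1+5N\eta$.

Each reserve tree is now attached by $D$ links. If $DT\le n/2$, Proposition 4 shows that $\omega$ is not tolerated. Tolerating $\omega$ therefore requires
$$T>\frac n{2D}=\Omega\big(M^{1/(N-1)}/\log^2M\big).\qquad\blacksquare$$
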